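# One-at-a-Time SVM Recursive Feature Elimination Can Need Exponentially More Samples than Centroid Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM based Recursive Feature Elimination (RFE-SVM) retrains a linear machine after each deletion, in the hope of exploiting correlations that a univariate ranking misses. We analyse the algorithm when it deletes one feature at a time and holds the regularisation constant $C$ fixed, for ridge regression and for SVMs with linear or quadratic loss. For every sample size $n$ between a large multiple of $\log p$ and a small multiple of $p$, we give a Gaussian problem with $p$ features on which, with high probability, every classifier produced by RFE-SVM, for every $C$, has error close to $1/2$. Yet two of the features classify almost perfectly, and centroid ranking followed by one ridge fit succeeds. A single problem serves for all such $n\le p/\mathrm{polylog}(p)$. The cause is a conservation law which, under conditions that we identify, prevents any surviving weight from changing sign. We also prove that, for correlated Gaussian noise and every $C$, RFE-SVM asymptotically reproduces the centroid ranking outside a small exceptional set. For bounded noise spectrum and polylogarithmically many standardised relevant features, this lasts until $n\,\mathrm{polylog}(p)$ features remain.

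## 1 Introduction

*Recursive Feature Elimination* (RFE-SVM) [1] trains a linear SVM, deletes the feature with the smallest absolute weight, and repeats. Its appeal is that it is multivariate. A gene which says little about the label may be valuable because it cancels noise shared with other genes, and retraining is meant to detect this.

Experiments have cast doubt on the benefit. Huang and Kecman [2] found that a small regularisation constant $C$ improves the results. Bedo, Sanderson and Kowalczyk [3] showed that, for most forms of the machine, the limit $C\to0$ is the *centroid* classifier. It ranks features by the difference of the class means and needs no recursion. They found it comparable and sometimes superior to RFE-SVM, and asked why. A later benchmark also favoured univariate filters [4].

We give an answer that covers every value of $C$. Irrelevant features act as an additional regulariser [5], so when there are many of them the first machine is close to the centroid classifier. As they are deleted, the weights drift towards their multivariate values. A weight whose sign must change has to pass through zero, and it moves too slowly to jump across. It therefore becomes the smallest weight and is deleted.

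With $n$ samples, $p$ features, one deletion per round and $C$ fixed during the run, we prove three results.

- For quadratic losses, balanced classes, standardised features and $C<4$, no weight ever changes sign, whatever the data (Theorem 1).
- For Gaussian irrelevant features and every $C$, signs are conserved and the centroid ranking is nearly reproduced, down to an explicit number of features (Theorem 2).
- There are Gaussian problems on which RFE-SVM stays near chance for every $C$ and every stopping point, with $n$ as large as a constant times $p$. Centroid ranking followed by one fit solves them with $O(\log p)$ samples (Theorem 3, the main result).

Earlier theory relates a *single* SVM to the class means, in high dimensions [6] or for small $C$ [3,7]. Hardin et al. [8] showed that a population SVM can give zero weight to a relevant variable. Ng [9] proved a linear sample size lower bound for rotation invariant learners, which include the SVM but not RFE-SVM. For elimination itself, Dasgupta et al. [10] proved consistency of a risk based variant in moderate dimensions. Recovery guarantees for regression under rank or nullspace conditions appear in [11,12], and [11] gives design conditions under which pruning follows the marginal ranking. Signs are also known to obstruct the pruning of a neuron, through the dynamics of gradient flow [13]. Our machines are trained exactly, and the difficulty is that each one uses columns selected by all its predecessors on the same data.

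Section 2 sets up the machines and proves the conservation law. Section 3 compares the two rankings, and Section 4 proves the lower bound. Section 5 discusses the scope of the results.

## 2 Theory

Let $X\in\mathbb R^{n\times p}$ have columns $x_j$, and let $y\in\{\pm1\}^n$ have class sizes $n_{\pm1}\ge1$. As in [3], the machine on a feature set $S$ minimises

$$\|w\|^2+\sum_i C_{y_i}\,l\big(1-y_i((Xw)_i+\beta)\big),\qquad C_y=C\,\frac{1+yB}{2n_y},\tag{1}$$

over $w$ supported on $S$ and $\beta\in\mathbb R$. Here $C>0$ and $|B|<1$. The loss $l(z)$ is $z^2$ (ridge regression), $z_+^2$, or the hinge $z_+$. We call the first two *quadratic*. On separable data, the hard margin machine is the hinge machine with a large finite $C$.

RFE-SVM starts from the set $S_p$ of all features. It obtains $S_{m-1}$ from $S_m$ by deleting a feature of smallest $|w_j|$, with ties broken arbitrarily.

Let $u$ be the unit vector with entries proportional to $y_i/n_{y_i}$. The centroid weight of feature $j$ is proportional to $x_j\cdot u$. We write $T_m$ for the $\lfloor m\rfloor$ features with the largest $|x_j\cdot u|$, or all features if $m\ge p$.

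### 2.1 The Dual Problem and the Centroid Direction

Put $K_S=\sum_{j\in S}x_jx_j^\top$. By standard duality, the minimum of (1) is

$$V(S)=\max_{a\in\mathcal A}Q_S(a),\qquad Q_S(a)=2\,y\cdot a-a^\top(\Lambda+K_S)a,\tag{2}$$

and any maximiser gives $w_j=x_j\cdot a$ for $j\in S$. For quadratic losses $\Lambda=\mathrm{diag}(1/C_{y_i})$, and for the hinge $\Lambda=0$. The set $\mathcal A$ is defined by $\sum_i a_i=0$, together with $y_ia_i\ge0$ for the loss $z_+^2$, or $0\le y_ia_i\le C_{y_i}/2$ for the hinge. First order optimality of a maximiser $a$ gives

$$Q_S(a)-Q_S(a')\ge(a-a')^\top(\Lambda+K_S)(a-a')\qquad(a'\in\mathcal A).\tag{3}$$

Averaging $a$ within each class produces $ru\in\mathcal A$, where $r=a\cdot u$. Put $\kappa=y\cdot u>0$, so that $y\cdot a=\kappa r$. Small positive multiples of $u$ are feasible, hence $V(S)>0$ and $r>0$. We can therefore write

$$a=rb,\qquad b=u+\delta,\qquad G=b^\top K_Sb,$$

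where $\delta$ sums to zero on each class. In particular $\delta\perp u$ and $b^\top\Lambda b\ge\bar\lambda:=u^\top\Lambda u$. The machine has the direction of the centroid classifier when $\delta=0$.

We compare (2) with the scalar problem

$$\Psi(F)=\max_{0\le r\le r_{\max}}\{2\kappa r-(\bar\lambda+F)r^2\},\qquad r_{\max}=\sup\{r:ru\in\mathcal A\}.$$

Its maximiser is $r(F)=\min\{r_{\max},\kappa/(\bar\lambda+F)\}$. Thus $r(F)$ is nonincreasing and $F\,r(F)$ is nondecreasing. For $0<F'\le F$,

$$r(F)^2(F-F')\le\Psi(F')-\Psi(F)\le r(F')^2(F-F').\tag{4}$$

Every machine satisfies

$$G\le u^\top K_Su,\qquad r\le r(G),\qquad \Psi(u^\top K_Su)\le V(S)\le\Psi(G),\tag{5}$$

$$\|w\|^2\le y\cdot a,\qquad V(S)\le2\,y\cdot a.\tag{6}$$

To see this, compare $a$ with $ru$, which gives the first inequality of (5). Comparing $a$ with $ta$ for $t<1$ gives $\kappa r\ge a^\top(\Lambda+K_S)a\ge r^2(\bar\lambda+G)$. This yields the second inequality of (5) and the first of (6). The rest follows by testing multiples of $u$ in (2) and from $Q_S(a)\le2\kappa r-(\bar\lambda+G)r^2$.

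### 2.2 Conservation of Signs

The first lemma bounds the effect of one deletion. Its proof is a stability argument in the style of [14], applied to a feature instead of a sample.

**Lemma 1.** *Let $S'=S\setminus\{k\}$, let $w,w'$ be the weights on $S,S'$, and put $\lambda=\lambda_{\min}(\Lambda)$ and $s=\lambda_{\min}(K_{S'})$.*

*(a) If $|w_k|$ is smallest in $S$ and $\|x_k\|^2<\max\{4\lambda,s\}$, then $\operatorname{sgn}w'_j=\operatorname{sgn}w_j$ for all $j\in S'$.*

*(b) If $s>0$, then $V(S')-V(S)\le w_k^2(1+\|x_k\|^2/s)^2$.*

**Proof.** Let $a,a'$ be the dual solutions and $e=a'-a$. Add (3) for $S$ and for $S'$, using $Q_{S'}(a)=Q_S(a)+(x_k\cdot a)^2$. This gives

$$\lambda\|e\|^2+e^\top K_{S'}e\le w_k\,x_k\cdot e\le|w_k|\,\|x_k\|\,\|e\|.$$

If $\lambda>0$, maximising over $\|e\|$ gives $e^\top K_{S'}e\le w_k^2\|x_k\|^2/(4\lambda)$. If $s>0$, we get $\|e\|\le|w_k|\|x_k\|/s$ and hence $e^\top K_{S'}e\le w_k^2\|x_k\|^2/s$.

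Now $e^\top K_{S'}e=\sum_{j\in S'}(w_j'-w_j)^2$. Under (a), either $w_k=0$ and no weight moves, or each weight moves by less than $|w_k|\le|w_j|$. For (b), note that $V(S')=Q_S(a')+(x_k\cdot a')^2\le V(S)+(w_k+x_k\cdot e)^2$. □

**Theorem 1.** *Let the loss be quadratic, and suppose that $\max\{C_{+1},C_{-1}\}\,\|x_j\|^2<4$ for all $j$. Then every surviving weight keeps its initial sign throughout RFE-SVM. For balanced classes, $B=0$ and $\|x_j\|^2=n$, the condition is $C<4$.*

**Proof.** Apply Lemma 1(a) at every step. □

This already has a statistical consequence for fixed distributions.

**Corollary 1.** *Take balanced classes, $B=0$, a quadratic loss and a fixed $C<4$. Let a fixed set $J$ of features have fixed class distributions, with $\mathbb E x_j^2\le1$ and $\mu_j=\mathbb E\,yx_j\ne0$. Let the other features be independent standard Gaussian noise. Suppose that the population minimiser $w^*$ of (1) on $J$ has $w_j^*\mu_j<0$ for some $j$. If $\log p=o(n)$ and $n=o(p)$, then $\Pr(T_{|J|}=J)\to1$ and $\Pr(S_{|J|}=J)\to0$.*

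**Proof.** In probability, $x_j\cdot y/n$ tends to $\mu_j$ on $J$ and uniformly to zero off $J$. This proves the first claim.

Also $\max_j\|x_j\|^2\le(1+o(1))n$ and $\|K_{S_p}-pI\|=o(p)$. The first inequality of (5) gives $(1+\|\delta\|^2)(p-o(p))\le p+o(p)$, so $\delta\to0$ for the first machine. Its weights on $J$ thus have the signs of the $\mu_j$, and Theorem 1 preserves these signs. But the machine trained on $J$ converges to $w^*$, by the law of large numbers for convex objectives in fixed dimension. □

For example, take ridge regression and two centred features of unit variance with correlation $\varrho>0$. The hypothesis holds whenever $0<\mu_0<\varrho\mu_1C/(1+C)$.

## 3 The Two Rankings in High Dimensions

For large $C$, and for the hinge loss, Lemma 1 needs a lower bound on $\lambda_{\min}(K_{S_m})$. Since $S_m$ is chosen adaptively, we must control the whole elimination path.

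Fix the labels and put $L=\log p$. Suppose that $p-d$ *null* features form a matrix $Z$ with independent $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal. The other $d$ features form an arbitrary matrix $W$, which may depend on the labels and on $Z$. Matrix norms are operator norms. Define

$$N=L^2(\|\Sigma\|n+d+\|W\|^2),\qquad m_0=\lceil NL^{62}\rceil,\qquad\theta=L^{-1/3}.$$

**Theorem 2.** *If $p$ exceeds an absolute constant, the following holds with probability at least $1-1/p$, simultaneously for all three losses and all $B,C$. For each run there is a set $E$, consisting of the $d$ columns of $W$ and at most $\|\Sigma\|nL^{21}$ null features, such that for all $m_0\le m\le p$:*

*(a) $T_{(1-\theta)m}\setminus E\subseteq S_m\subseteq T_{(1+\theta)m}\cup E$.*

*(b) The machine on $S_m$ has $\|\delta\|\le\theta$. After normalising both to unit length, its weight vector is within $\theta$ of the centroid weight vector on $T_m$.*

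*(c) Every weight on $S_m$ has its initial sign. Any feature with $|x_j\cdot u|>L+\theta\|x_j\|$ belongs to $S_m$ and has the sign of its centroid weight.*

If $\|\Sigma\|$ is bounded and $W$ has polylogarithmically many standardised columns, then $m_0=n\,\mathrm{polylog}(p)$. In this section, $O(\cdot)$ hides absolute constants.

### 3.1 Gaussian Estimates

We use two standard facts [15]. A 1-Lipschitz function of a standard Gaussian vector is within $t$ of its median with probability at least $1-2e^{-t^2/2}$. With the same probability, the singular values of an $i\times j$ standard Gaussian matrix, $i\ge j$, lie within $\sqrt j+t$ of $\sqrt i$.

Assume that $2n\le p$, $d\le p/10$ and $\|\Sigma\|L^2\le p$, since otherwise Theorem 2 is vacuous. For a large absolute constant $c$, put

$$\Delta=c\sqrt{\|\Sigma\|\,(n\log(p/n)+L)}.$$

The next lemma is the net argument from Milman's proof of Dvoretzky's theorem.

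**Lemma 2.** *Let $f$ be 1-Lipschitz, and suppose that $\Pr(f(Z^\top v)\ge t)\ge1/2$ for each unit vector $v$. Outside an event of probability $p^{-5}$, we have $f(Z^\top v)\ge t-\Delta$ for all unit $v$. The same is true if $f$ depends on $Z^\top u$ and the hypothesis is conditional on $Z^\top u$.*

**Proof.** With or without conditioning, $Z^\top v$ is Gaussian with covariance at most $\Sigma$. Apply concentration on a $\sqrt{n/p}$-net of the sphere, of size at most $(3\sqrt{p/n})^n$. Extend to the sphere using $\|Z\|=O(\sqrt{\|\Sigma\|p})$. □

Let $P(t)$ be the probability that a standard normal variable has absolute value at least $t$. For $t\ge0$ and $\epsilon>0$, define the 1-Lipschitz function

$$f_{t,\epsilon}(z)^2=\sum_j\min\{(|z_j|-t)_+,\epsilon\}^2.$$

It satisfies

$$\#\{j:|z_j|\ge t+\epsilon\}\le f_{t,\epsilon}(z)^2/\epsilon^2\le\#\{j:|z_j|>t\}.\tag{7}$$

For $z=Z^\top v$, the mean of the middle term lies between $(p-d)P(t+\epsilon)$ and $(p-d)P(t)$. By concentration, the median and the root mean square of $f_{t,\epsilon}(Z^\top v)$ differ by $O(\|\Sigma\|^{1/2})$.

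Let $U_q$ be the $q$ null features with the largest $|x_j\cdot u|$ if $q\le p/4$, and all null features otherwise.

**Lemma 3.** *With probability $1-O(p^{-3})$, for all integers $1\le s\le q\le2p$ and all $J\subseteq U_q$ with $|J|\ge s$,*

$$\lambda_{\min}(K_J)^{1/2}\ge\frac{s^{3/2}}{100\,q}-\Delta.$$

**Proof.** By (7) with $t=1$ and $\epsilon=0.01$, at least $p/4$ null features have $|x_j\cdot u|\ge1$, except with probability $O(p^{-3})$.

If $q\le p/4$, condition on $Z^\top u$. For $j\in U_q$ and unit $v$, the variable $x_j\cdot v$ is Gaussian with variance $1-(u\cdot v)^2$ and mean of modulus at least $|u\cdot v|$. Considering separately whether this variance exceeds $1/4$ gives $\Pr(|x_j\cdot v|\le t)\le4t$. If $q>p/4$, this bound holds without conditioning. In both cases $|U_q|\le4q$.

Take $t=s/(64q)$. By Markov's inequality, with probability at least $1/2$ at most $s/2$ members of $U_q$ have $|x_j\cdot v|\le t$. Then

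$$\min_{J\subseteq U_q,\ |J|=s}\|Z_J^\top v\|\ge t\sqrt{s/2}.$$

The left side is 1-Lipschitz in $Z^\top v$. Apply Lemma 2 and a union bound over $s,q$. □

Let $\tau_m(v)$ be the $m$-th largest of the numbers $|x_j\cdot v|$, and put $F_m(v)=\sum_{i\le m}\tau_i(v)^2$. Abbreviate $\tau_m=\tau_m(u)$ and $F_m=F_m(u)$. Define $g_m\ge0$ by $pP(g_m)=m$, and fix $\epsilon=L^{-15}$.

**Lemma 4.** *With probability $1-O(p^{-3})$, for all unit $v$ and $m_0\le m\le p$:*

*(i) $|\tau_m(v)-g_m|\le3\epsilon$. For $\epsilon\le h\le L^{-2}$, at most $m+O(mLh)$ features have $|x_j\cdot v|\ge g_m-h$, and at least $m-O(mLh)$ have $|x_j\cdot v|>g_m+h$.*

*(ii) $\sum_j(|x_j\cdot v|-L)_+^2\le N$. The same sum over null features is at most $L^2\|\Sigma\|n$.*

*(iii) $|F_m(v)-F_m|\le\epsilon m$ and $F_m\ge m/2$.*

**Proof.** Note that $\Delta^2=O(\|\Sigma\|nL)$.

(i) Apply Lemma 2 to $\pm f_{t,\epsilon}$ for the multiples $t$ of $\epsilon$ in $[0,L]$. Counting also the $d$ other features, (7) gives

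$$\#\{|x_j\cdot v|\ge t+\epsilon\}^{1/2}\le\sqrt{pP(t)}+\sqrt N/\epsilon,$$

$$\#\{|x_j\cdot v|>t\}^{1/2}\ge\sqrt{pP(t+\epsilon)}-\sqrt N/\epsilon.$$

Here $\sqrt N/\epsilon\le\sqrt m\,\epsilon/L$. The hazard rate $-P'/P$ lies between $3/4$ and $L$ on $[0,g_1+1]$. Taking $t$ on the grid next to the required thresholds proves (i). Thresholds below $2\epsilon$ are handled by the trivial bounds, that scores are nonnegative and counts are at most $p$.

(ii) The function $\|(|z|-L)_+\|$ is 1-Lipschitz and has median zero at $z=Z^\top v$. Apply Lemma 2. The columns of $W$ add at most $\|W\|^2$ to the sum.

(iii) The Euclidean norm of the $m$ largest coordinates is 1-Lipschitz, and the law of $Z^\top v$ does not depend on $v$. Hence $|F_m(v)^{1/2}-F_m^{1/2}|\le2\Delta+2\|W\|\le\sqrt N$. By (ii), $F_m(v)=O(mL^2)$, so the difference of the squares is $O(L\sqrt{mN})\le\epsilon m$. Finally, $F_m/m\ge F_p/p\ge\|Z^\top u\|^2/p\ge1/2$. □

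Part (ii) also gives, for every feature $j$, set $J$ and unit $v$,

$$\|x_j\|^2=O(N),\qquad\sum_{j\in J}(x_j\cdot v)^2=O(L^2|J|+N).\tag{8}$$

### 3.2 Proof of Theorem 2

The idea is that elimination corrects its own errors. If the objective exceeds a centroid benchmark, then some surviving weight is unusually small, and deleting it closes the gap.

Work on the events of Lemmas 3 and 4; the rest of the argument is deterministic. Put

$$\gamma=L^{-14},\qquad\eta=L^{-4}.$$

Attach the index $m$ to the quantities $a,r,b,\delta,G,V$ of the machine on $S_m$. Define

$$\bar r_m=r(F_m),\qquad\Gamma_m=\frac{V_m-\Psi(F_m)}{\bar r_m^{\,2}}.$$

Since $u^\top K_{S_m}u\le F_m$, (5) gives $\Gamma_m\ge0$. We prove by downward induction, for $m\ge m_0$, that

$$\Gamma_m\le\gamma\min\{m,p/2\},\qquad\lambda_{\min}(K_{S_m})\ge10^{-6}m.\tag{9}$$

For $m=p$, the eigenvalue bound follows from Lemma 3. Also $G_p=F_p(b_p)\ge F_p-\epsilon p$, so (4) and (5) give $\Gamma_p=O(\epsilon p)$. Now assume (9) for all indices $i\ge m$.

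*Step 1: the dual path is regular.* We have $Q_{S_i}(\bar r_iu)\ge\Psi(F_i)$. Thus (3) and (9) give $\|a_i-\bar r_iu\|^2=O(\gamma\bar r_i^{\,2})$, and

$$\|\delta_i\|=O(\sqrt\gamma),\qquad r_i=\bar r_i(1+O(\sqrt\gamma))\qquad(i\ge m).\tag{10}$$

Let $t_i$ be the smallest score $|x_j\cdot b_i|$ in $S_i$. Since $\|b_i\|=1+O(\gamma)$, Lemma 4(i) gives

$$t_i\le\tau_i(b_i)\le g_i+O(L\gamma)\le L.\tag{11}$$

By Lemma 1(b), $V_{i-1}-V_i=O(\bar r_i^{\,2}L^2)$ for $i>m$.

Let $m\le i<i'$. Since $Q_{S_i}\ge Q_{S_{i'}}$, inequality (3) gives $10^{-6}i\,\|a_i-a_{i'}\|^2\le V_i-V_{i'}$. Moreover $\bar r_i$ is nonincreasing in $i$, and $\|\delta_i-\delta_{i'}\|\le3\|a_i-a_{i'}\|/r_i$. Therefore

$$\|\delta_i-\delta_{i'}\|^2=O\big(L^2(i'-i)/i\big).\tag{12}$$

*Step 2: few scores ever move far.* We use a dyadic decomposition of Rademacher–Menshov type. Let $\mathcal V$ consist of $\delta_m$ and all increments

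$$\delta_{m+(i+1)2^\ell}-\delta_{m+i2^\ell}\qquad(i,\ell\ge0)$$

whose indices are at most $p$. Each has norm $O(\sqrt\gamma)$. Every $\delta_i$ with $i\ge m$ is a sum of $O(L)$ members of $\mathcal V$.

At each level $\ell$ the squared norms sum to $O(L^3)$, by (10) for the first increment and (12) for the others. Hence $\sum_{v\in\mathcal V}\|v\|^2=O(L^4)$.

Let $E$ contain the columns of $W$ and every null feature with $|x_j\cdot v|>L\|v\|+\sqrt\gamma$ for some $v\in\mathcal V$. By Lemma 4(ii), the number of such null features is

$$O(L^2\|\Sigma\|n\cdot L^4/\gamma)=O(\|\Sigma\|nL^{20}).$$

For all other features,

$$|x_j\cdot\delta_i|=O(L^2\sqrt\gamma)\le\eta/4\qquad(j\notin E,\ i\ge m).\tag{13}$$

*Step 3: the eigenvalue bound.* A feature outside $S_{m-1}$ was deleted from some $S_i$ with $i\ge m$, and $g_i\le g_m$. By (11) and (13),

$$\max\{|x_j\cdot u|,|x_j\cdot b_m|\}\le g_m+\eta\qquad(j\notin S_{m-1}\cup E).\tag{14}$$

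By Lemma 4(i), at least $m-O(mL\eta)$ features have $|x_j\cdot u|>g_m+\eta$, and they lie in $T_m$. Those outside $E$ belong to $S_{m-1}$. So $S_{m-1}$ contains at least $m/2$ members of $U_m$. Lemma 3 now gives the eigenvalue bound in (9) for $m-1$.

*Step 4: a large smallest score forces a small gap.* Put $h=\max\{g_m-t_m,L\gamma\}$. We claim that

$$h\le\eta\quad\Longrightarrow\quad0\le F_m-G_m=O(mh/L^2).\tag{15}$$

The lower bound is in (5). For the upper bound, let $T$ be the $m$ features with the largest $|x_j\cdot b_m|$. Every member of $S_m\cup T$ has score at least $t_m\ge g_m-h$. Lemma 4(i), applied to $b_m/\|b_m\|$, gives

$$|T\setminus S_m|=|S_m\setminus T|=O(mLh).$$

Pair the members of these two sets. By (14), a pair whose member of $T$ is outside $E$ contributes $O(L\eta)$ to $F_m(b_m)-G_m$. By (8), the other pairs contribute at most $\epsilon m$ in total. Also $F_m(b_m)\ge F_m-\epsilon m$. Hence

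$$F_m-G_m\le2\epsilon m+O(mL^2\eta h).$$

As $\epsilon\le h/L^2$ and $L^2\eta=L^{-2}$, this proves (15).

*Step 5: the gap bound.* Call the index $m$ *tight* if $h=L\gamma$. Since $\bar r_{m-1}\ge\bar r_m$, (4) gives

$$\Gamma_{m-1}\le\Gamma_m+(V_{m-1}-V_m)/\bar r_m^{\,2}-\tau_m^2.\tag{16}$$

If $m$ is tight, then (4), (5) and (15) give $\Gamma_m=O(\gamma m/L)$. By Lemma 1(b) and Step 3, (16) adds only $O(L^2)$. So (9) holds for $m-1$.

Otherwise $t_m=g_m-h$ with $h>L\gamma$. We first show that $r_m/\bar r_m\le1+O(h/L^2)$. For $h>\eta$ this follows from (10). For $h\le\eta$ it follows from (15) and $r_m\le r(G_m)\le\bar r_mF_m/G_m$.

Lemma 1(b), (8) and (11) now give

$$\frac{V_{m-1}-V_m}{\bar r_m^{\,2}}\le\big(t_m+O(h/L)\big)^2\le(\tau_m-h/2)^2,$$

where $\tau_m\ge h/2$. Substituting in (16),

$$\Gamma_{m-1}\le\Gamma_m-\tau_mL\gamma/2.\tag{17}$$

For $m\le p/2+1$ we have $\tau_m\ge1/2$, so the decrease exceeds $\gamma$. For larger $m$ the bound in (9) does not change. This completes the induction.

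*Step 6: conclusions.* Take the set $E$ constructed for $m=m_0$. With this set, (13) and (14) hold at every index. The count in Step 3 proves the first inclusion in (a).

For the second inclusion we may assume $(1+\theta)m<p$. For $m<i\le(1+\theta/2)m$, the bound $P(t)\ge1-t$ gives $g_i\ge\theta/3$, so $\tau_i\ge\theta/4$. If none of these indices were tight, (17) would reduce $\Gamma$ by at least a constant times $\theta^2L\gamma m$. This contradicts $0\le\Gamma_i\le2\gamma m$, since $\theta^2L\to\infty$.

So some such $i$ is tight. By (13), every $j\in S_i\setminus E$ then has $|x_j\cdot u|\ge g_i-\eta$. At most $i+O(iL\eta)\le(1+\theta)m$ features satisfy this inequality, and $S_m\subseteq S_i$. This proves (a).

For (b), the bound on $\delta_m$ is (10). Step 3 shows that the symmetric difference of $S_m$ and $T_m$ has size $O(m/L^3)$. By (8), the squared distance between $w/r_m$ and the vector $(x_j\cdot u)_{j\in T_m}$ is

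$$O\big(F_m(\delta_m)+m/L\big)=O(F_m/L).$$

The latter vector has squared norm $F_m$, which proves (b).

The first claim of (c) follows from Lemma 1(a), (8) and (9). The second follows from (10) and (11). □

## 4 A Linear Lower Bound on the Sample Size

We now consider a group of features that share a nuisance factor, such as a batch effect. Fix $0<\mu\le1/10$. For an integer $R$, put $\sigma=1/R$ and $\rho=\sqrt{1-\sigma^2}$. Let $\xi,\zeta_0,\dots,\zeta_{p-1}$ be independent standard normal variables, independent of a uniform label $y$. The features are

$$x_0=\mu y+\rho\xi+\sigma\zeta_0,\qquad x_j=2\mu y+\rho\xi+\sigma\zeta_j\quad(1\le j\le R),\qquad x_j=\zeta_j\quad(j>R).\tag{18}$$

Every feature has unit variance within each class. For large $R$, the difference $x_1-x_0$ classifies almost perfectly. Feature 0 is positively associated with the label, but is useful only with a negative weight.

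The training set has $n/2$ samples from each class, and $B=0$. *Error* means the misclassification probability on a new sample.

**Theorem 3.** *For each $\mu$ there is a constant $D$ with the following property. Let*

$$D\log p\le n\le p/D,\qquad R=\min\{\lceil(\log p)^{300}\rceil,\lfloor(p/n)^{4/5}\rfloor\}.$$

*Then, with probability at least $1-2/p$:*

*(a) For all three losses, every $C>0$ and every $m$, the machine on $S_m$ has error at least $1/2-2\mu$.*

*(b) If $C\ge D/R$, feature 0 is deleted while at least $n$ null features remain. No classifier of any kind on the features that then remain has error below $1/2-2\mu$.*

*(c) The centroid ranking gives $T_{R+1}=\{0,\dots,R\}$. Ridge regression on this set, with $C=12/\mu^3$, has error at most $\mu$.*

*If instead $n\ge Dp$ and $D\le R<p$, then ridge regression on all features, with $C=12/\mu^3$, has error at most $\mu$ with probability at least $1-2/p$.*

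For $n\le p/(\log p)^{376}$ the distribution does not depend on $n$, and it has polylogarithmically many relevant features. For $n$ proportional to $p$ it has a bounded number of them. The last statement shows that the linear order is sharp for this family: beyond it, no selection is needed.

**Proof.** From now on $x_j,\xi,\zeta_j$ denote the columns of training values. Constants may depend on $\mu$, and $o(1)$ tends to zero uniformly as $D\to\infty$. Note that $R\to\infty$, $p\ge nR^{5/4}$ and $\log(p/n)=O(R^{1/100})$. Put

$$m_1=\min\{p,\lceil2nR^{5/4}\rceil\},\qquad s=\lceil nR^{9/10}\rceil,\qquad m_2=s+R+1,\qquad\phi=2\mu y+\rho\xi.$$

Write $\zeta_S$ for the matrix with columns $\zeta_j$, $j\in S$. Standard tail bounds and union bounds give the following with probability $1-O(p^{-3})$.

- All of $\|x_j\|^2,\|\zeta_j\|^2,\|\xi\|^2$ are at most $2n$, and each $x_j\cdot y/n$ is within $\mu/3$ of its mean.
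- $\|\zeta_S\|^2=O(n+|S|\log(ep/|S|))$ for every $S$.
- $\|K_{S_p}-pI\|=O(\sqrt{np}+nR)=o(p)$.
- Each class has at least $n/8$ samples with $\phi_i>0$ and at least $n/8$ with $\phi_i<0$.
- The Gram matrix of $\mathbf 1,y,\xi$, divided by $n$, is within $1/2$ of the identity.

Since $n\ge DL$, the second item implies

$$\|\zeta_S\|^2=O(nR^{1.3})\quad(|S|\le m_1),\qquad\|\zeta_S\|^2=o(nR)\quad(|S|\le m_2).\tag{19}$$

We also assume the events of Lemma 3 and Theorem 2, with $\Sigma=I$ and $W=(x_0,\dots,x_R)$. If $m_1<p$, then $R\ge L^{300}$, so $m_0=O(nRL^{64})\le m_1$.

*Step 1: signs are conserved down to $m_2$.* Let $m_2\le m\le m_1$. Then $S_m$ has at least $s$ null features. At least $s/2$ of them lie in $U_{2m_1}$. This is trivial if $m_1=p$. Otherwise it follows from $S_m\subseteq S_{m_1}\subseteq T_{2m_1}\cup E$ and $nL^{21}\le s/2$.

By Lemma 3, for some constant $c'>0$,

$$\lambda_{\min}(K_{S_m})^{1/2}\ge c'\sqrt n\,R^{1/10}-O(\sqrt n\,R^{1/200})\ge\sqrt{3n}.$$

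Lemma 1(a) therefore preserves signs between $m_1$ and $m_2$. Theorem 2(c) preserves them above $m_1$.

Between $m_1$ and $m_2$, (5) and (19) give $\|b_m\|^2\le u^\top K_{S_m}u/(3n)=O(R^{1.3})$. Above $m_1$, Theorem 2(b) gives $\|b_m\|\le2$. Thus $\sigma\|b_m\|=o(1)$ for all $m\ge m_2$.

*Step 2: feature 0 is the first of its group to go.* As in Corollary 1, the bound on $K_{S_p}-pI$ gives $\|\delta_p\|=o(1)$. Since $u=y/\sqrt n$, the first machine has

$$w_0\ge r_p\sqrt n\,(2\mu/3-\sqrt2\,\|\delta_p\|)>0.$$

Suppose that $m\ge m_2$ and $0\in S_m$. Then $w_0>0$ by Step 1. Put $A=y\cdot a_m=r_m\sqrt n$. For $1\le j\le R$,

$$x_j\cdot a_m-w_0=\mu A+\sigma(\zeta_j-\zeta_0)\cdot a_m\ge\mu A/2.\tag{20}$$

So none of the features $1,\dots,R$ is deleted before feature 0 in this range.

*Step 3: survival of feature 0 forces $C$ to be small.* Suppose that $0\in S_{m_2}$. By (6) and (20), $A\ge\|w\|^2\ge R\mu^2A^2/4$. Hence

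$$V_{m_2}\le2A\le\frac{8}{\mu^2R}.\tag{21}$$

We construct a dual vector that cancels the shared factor. Choose $\lceil n/8\rceil$ samples from each class with $y_i\phi_i>0$. Let $v^+$ equal $y$ on these samples and zero elsewhere. Define $v^-$ in the same way from samples with $y_i\phi_i<0$. Some convex combination $v$ of $v^+$ and $v^-$ satisfies

$$\phi\cdot v=0,\qquad\sum_iv_i=0,\qquad0\le y_iv_i\le1,\qquad y\cdot v\ge n/4.$$

By (18) and (19),

$$v^\top K_{S_{m_2}}v\le2\mu^2n^2+2n\|\zeta_{S_{m_2}}\|^2=o(n^2R).$$

Also $v^\top\Lambda v\le n^2/C$. Put $z=\min\{C/8,\,40/(\mu^2R)\}$. The vector $zv/n$ is feasible for all three losses, so

$$V_{m_2}\ge z/2-z^2\big(1/C+o(R)\big)\ge z/4.$$

Comparing with (21), we must have $z=C/8$. Thus

$$0\in S_{m_2}\quad\Longrightarrow\quad C\le\frac{320}{\mu^2R}.\tag{22}$$

This proves the first claim of (b). Once feature 0 is gone, the remaining features of a new sample are functions of $2\mu y+\rho\xi$ and independent noise. The best possible error is then at least that of separating $N(2\mu,\rho^2)$ from $N(-2\mu,\rho^2)$. This is at least $1/2-2\mu$, which completes (b).

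*Step 4: every machine is near chance.* Extend $w$ by zeros, and put $t=\sum_{j\le R}w_j$. Given the label of a new sample, its score is Gaussian with mean $yM$ and variance $\varsigma^2$, where

$$M=2\mu t-\mu w_0,\qquad\varsigma^2=\rho^2t^2+\sigma^2\sum_{j\le R}w_j^2+\sum_{j>R}w_j^2.$$

If $w_0\ge-\varsigma$, then $M\le4\mu\varsigma$, and the error is at least $1/2-2\mu$ for every bias. So it suffices to prove $w_0\ge-\varsigma$.

This is clear if feature 0 has been deleted, and Step 2 covers $m\ge m_2$. In the remaining case $m<m_2$ and $0\in S_m$, so $C=O(1/R)$ by (22). For a quadratic loss, Theorem 1 gives $w_0>0$.

For the hinge loss, suppose that $w_0<-\varsigma$. Let $\tilde w$ be $w$ with its zeroth coordinate set to zero. Then

$$X\tilde w=(t-w_0)\phi+\zeta_{S_m}w^\circ,$$

where $|t-w_0|\le3|w_0|$ and $w^\circ$ is a vector of norm at most $\varsigma$. By (19), $\|X\tilde w\|^2=o(nR)\,w_0^2$.

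Now use $1-z\le(1-z)_+\le1-z+z^2/4$ and $\sum_iy_i=0$. The value of (1) at $(\tilde w,0)$, minus its value at $(w,\beta)$, is at most

$$-w_0^2+\frac Cn\,w_0\,(y\cdot x_0)+\frac C{4n}\|X\tilde w\|^2\le-(1-o(1))\,w_0^2<0.$$

Here we used $w_0<0<y\cdot x_0$. This contradicts optimality and proves (a).

*Step 5: the positive statements.* The features $0,\dots,R$ have $x_j\cdot y/n\ge2\mu/3$, while all others have $|x_j\cdot y|/n\le\mu/3$. This identifies $T_{R+1}$.

Take ridge regression with $C=12/\mu^3$. The weights $w_1=-w_0=1/\mu$, with zero bias, give objective at most $(2+8C\sigma^2)/\mu^2\le3/\mu^2$. So the optimum has $\|w\|^2\le3/\mu^2$ and training mean squared error at most $\mu/4$. Its residual is

$$(1-M)y-\beta\mathbf 1-\rho t\xi-\sigma\sum_{j\le R}w_j\zeta_j.$$

The last term has mean square $O(1/R)$, both on the training set and in the population. The Gram bound for $\mathbf 1,y,\xi$ then shows that the population mean squared error is at most $\mu/2+o(1)$. This also bounds the misclassification probability, proving (c).

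Finally, let $n\ge Dp$. With the stated probability, the normalised Gram matrix of $\mathbf 1,y,\xi,\zeta_0,\dots,\zeta_{p-1}$ is within $1/2$ of the identity. The population mean squared error of every linear rule is then at most twice its training value. The same comparison weights give error at most $\mu/2$. □

## 5 Discussion and Conclusions

The results explain in two ways how centroid ranking can compete with RFE-SVM. Under the Gaussian model of Theorem 2, the long initial part of the recursion essentially recomputes that ranking, whatever the value of $C$. When correlations begin to matter, the recursion can destroy information that the ranking retains. In Theorem 3 it deletes the essential feature because the machine is starting to learn how to use it.

Part (c) of that theorem is an instance of screening followed by a multivariate fit [16]. The final fit is necessary: the centroid classifier itself gives feature 0 a positive weight and is also near chance. Parts (b) and (c) together give one mechanism by which a very small $C$ can select better features, as was observed in [2,3].

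The results have limits. The powers of $\log p$ are large and have not been optimised, so the bounds give no numerical guarantee for existing microarray datasets. Theorem 2 says nothing below $m_0$, and Theorem 3 concerns a particular family of distributions. All three theorems assume one deletion per round and a fixed $C$. A large batch of deletions, or a change in $C$, can carry a weight across zero. Indeed, the successful procedure in Theorem 3(c) makes one very large deletion, so the most expensive elimination schedule is not always the most accurate.
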